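# ON A SHORT CONVERGENCE PROOF FOR THE PROXIMAL GRADIENT METHOD WITH VARIABLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its step sizes vary in a compact subinterval of $(0,2/L)$, the proximal gradient method converges sublinearly if the smooth component is convex, and linearly if it is strongly convex. The usual proofs of the two rates use different tools: a one-step inequality for the first, and cocoercivity of the gradient with nonexpansivity of the proximal mapping for the second. We show that the one-step inequality suffices for both, once the two components may be evaluated on different, parallel segments. Adding two instances of it cancels all function values and gives the linear rate with the best possible factor, without a case distinction. This yields a self-contained proof of the convergence theorems of Nikolovski and Stojkovska.

*2020 Mathematics Subject Classification.* Primary: 90C25. Secondary: 65K05.

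*Key words and phrases.* composite optimization, proximal gradient method, variable step size, linear convergence, parallelogram law.

## 1. INTRODUCTION

Many estimation problems ask for a point that fits the data while respecting a penalty or a constraint. They take the form of the *composite optimization problem*

$$\min_{x\in\mathbb{R}^d}\; F(x)\equiv f(x)+g(x), \tag{1.1}$$

where $f$ has an $L$-Lipschitz gradient and $g$ is proper, closed and convex. Throughout, a minimizer $x^*$ is assumed to exist.

Nikolovski and Stojkovska [10] study the proximal gradient method for (1.1) with arbitrary step sizes in $[\lambda_{\min},\lambda_{\max}]\subset(0,2/L)$. They prove that the increments are square summable, that the function values converge at the rate $\mathcal O(1/k)$ for convex $f$, and, as their main result, that the iterates converge linearly for strongly convex $f$ [10, Theorems 4–6]. Results of this kind have a long history. Convergence of the iterates for such step sizes is in Combettes and Wajs [6]. The sublinear rate is in Beck and Teboulle [3], with extensions to steps below $2/L$ in [7, 12]. For the linear rate and its best factor, see [13, 14] and the references there.

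The sublinear rate follows by summing one inequality, that of [3, Lemma 2.3]. The linear rate on the whole range $(0,2/L)$ has needed additional tools. We know of three routes to it.

- **Cocoercivity.** The proof in [10] uses nonexpansivity of the proximal mapping, a strengthened form of the Baillon–Haddad inequality [1, 9], and two cases for the step size. The proof of [14, Theorem 3.1] uses interpolation inequalities, also with two cases. For a weaker factor one can avoid the cases, but cocoercivity is still used.
- **The Hessian.** One combines nonexpansivity with a bound on the eigenvalues of $I-\lambda\nabla^2f$, as in [8, Section 11.2]. This requires a second derivative or an additional smoothing argument.
- **Two-sided Taylor bounds.** Berger, Absil, Jungers and Nesterov [5, Theorem 4.1] and Wachsmuth and Wachsmuth [15, Lemma 2.1] show that a two-sided quadratic bound on the Taylor remainder makes the gradient Lipschitz, with the same constant. One applies this to $\frac12\|\cdot\|^2-\lambda f$ and then uses nonexpansivity. This is the shortest complete route to the best factor that we can assemble from the literature.

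Each route needs an auxiliary result about the gradient step and another about the proximal step. The proof given here needs neither. We observe that the classical one-step inequality remains true, with the same proof, if $f$ is evaluated on any segment parallel to the one on which $g$ is evaluated. Summability and the sublinear rate each follow from one instance of this inequality, and the linear rate follows from the sum of two.

The closest earlier arguments are those of [5, 15], from which we take the idea of evaluating $f$ at the vertices of a parallelogram. There, one diagonal is chosen along a difference of gradients, in order to estimate its norm. Here it is chosen along $x_{k+1}-x^*$, so the gradients cancel and no such estimate is needed. The two step size regimes are also merged in [4, Section 4.1], for function values of gradient descent, using interpolation inequalities. We do not claim that the rates or the two summation arguments are new. The contribution is the reduction of the linear rate to the inequality that gives the other results.

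Section 2 collects the preliminaries, and Section 3 contains the convergence proof. Section 4 applies it to the adaptive step size rule considered in [10], and Section 5 concludes.

## 2. PRELIMINARIES: THE PROXIMAL MAPPING

We work under the hypotheses of [10].

**Assumption 2.1.** The components of (1.1) satisfy the following.

(i) $f:\mathbb{R}^d\to\mathbb{R}$ is differentiable with $L$-Lipschitz gradient, $L>0$. In particular, by integration along a segment, for all $x,y\in\mathbb{R}^d$:

$$f(y)\leqslant f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|^2. \tag{2.1}$$

(ii) $g:\mathbb{R}^d\to(-\infty,+\infty]$ is proper, closed and convex.

We write $\operatorname{dom}g=\{x: g(x)<\infty\}$. Convexity of $f$ (for $\mu=0$) and $\mu$-strong convexity (for $\mu>0$) mean that for all $x,y\in\mathbb{R}^d$:

$$f(y)\geqslant f(x)+\nabla f(x)^\top(y-x)+\frac \mu2\|y-x\|^2. \tag{2.2}$$

Comparison with (2.1) gives $\mu\leqslant L$.

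**Definition 2.1.** *For $\lambda>0$, the **proximal mapping** of $g$ is*

$$\operatorname{prox}_{\lambda g}(w)=\operatorname*{argmin}_{y\in\mathbb{R}^d}\Big\{g(y)+\frac1{2\lambda}\|y-w\|^2\Big\}.$$

The function in braces is proper, closed and strongly convex, so it has exactly one minimizer, which lies in $\operatorname{dom}g$. We need only the standard optimality condition for this minimizer [2].

**Proposition 2.1.** *If $p=\operatorname{prox}_{\lambda g}(w)$ and $z\in\operatorname{dom}g$, then*

$$g(p)-g(z)\leqslant\frac1\lambda(w-p)^\top(p-z).$$

*Proof.* For $0<\theta\leqslant1$, compare the minimizer $p$ with $p+\theta(z-p)$. By convexity of $g$,

$$0\leqslant\theta\big(g(z)-g(p)\big)+\frac\theta\lambda(w-p)^\top(p-z)+\frac{\theta^2}{2\lambda}\|z-p\|^2.$$

Divide by $\theta$ and let $\theta\to0$. $\square$

## 3. PROXIMAL GRADIENT METHOD WITH VARIABLE STEP SIZES

The method leaves the choice of each step size free within fixed bounds.

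> **Algorithm 1.** Proximal gradient method with variable step sizes
>
> **input:** $x_0\in\mathbb{R}^d$, $0<\lambda_{\min}<\lambda_{\max}$
>
> **for** $k=0,1,\dots$: choose $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$ and set $x_{k+1}=\operatorname{prox}_{\lambda_kg}(x_k-\lambda_k\nabla f(x_k))$

Write $F_k=F(x_k)$ and $F^*=F(x^*)$. The points $x^*,x_1,x_2,\dots$ lie in $\operatorname{dom}g$, although $x_0$ need not.

The analysis rests on the following inequality. Its classical form is the case $t=1$, $u=x^+$, $v=z$.

**Theorem 1.** *Let Assumption 2.1 hold, let $\lambda>0$, and let $x^+=\operatorname{prox}_{\lambda g}(x-\lambda\nabla f(x))$. Suppose that $z\in\operatorname{dom}g$, $u,v\in\mathbb{R}^d$ and $t>0$ satisfy*

$$x^+-z=t(u-v).$$

*If $f$ satisfies (2.2), or if $v=x$, then*

$$g(x^+)-g(z)+t\big(f(u)-f(v)\big)\leqslant\frac1\lambda(x-x^+)^\top(x^+-z)+\frac t2\big(L\|u-x\|^2-\mu\|v-x\|^2\big). \tag{3.1}$$

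*Proof.* Proposition 2.1 gives the first line below. The second is (2.1) at $y=u$ minus (2.2) at $y=v$, the latter being trivial when $v=x$.

$$\begin{aligned}
g(x^+)-g(z)&\leqslant\tfrac1\lambda(x-x^+)^\top(x^+-z)-\nabla f(x)^\top(x^+-z),\\
f(u)-f(v)&\leqslant\nabla f(x)^\top(u-v)+\tfrac L2\|u-x\|^2-\tfrac\mu2\|v-x\|^2.
\end{aligned}$$

Add $t$ times the second line to the first. The gradient terms cancel. $\square$

The first consequence does not require $f$ to be convex.

**Theorem 2.** *Let Assumption 2.1 hold and let $\{x_k\}$ be generated by Algorithm 1 with $\lambda_{\max}<2/L$. Then $\{F_k\}$ is nonincreasing and*

$$\overline S:=\sum_{k=0}^\infty\|x_{k+1}-x_k\|^2<\infty.$$

*In particular, $\|x_{k+1}-x_k\|\to0$.*

*Proof.* For $x\in\operatorname{dom}g$, inequality (3.1) with $t=1$, $u=x^+$ and $v=z=x$ reads

$$\Big(\frac1\lambda-\frac L2\Big)\|x^+-x\|^2\leqslant F(x)-F(x^+). \tag{3.2}$$

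Thus $\{F_k\}$ is nonincreasing, and summation gives

$$\Big(\frac1{\lambda_{\max}}-\frac L2\Big)\sum_{k\geqslant1}\|x_{k+1}-x_k\|^2\leqslant F_1-F^*<\infty.\qquad\square$$

At $x=x^*$ the right-hand side of (3.2) is nonpositive. Hence *a step of size $\lambda<2/L$ leaves $x^*$ fixed*.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $f$ be convex. Then for all $k\geqslant0$:*

$$F_{k+1}-F^*\leqslant\frac{\|x_0-x^*\|^2+\max\{0,L\lambda_{\max}-1\}\,\overline S}{2\lambda_{\min}(k+1)}.$$

*Proof.* Inequality (3.1) with $x=x_i$, $\lambda=\lambda_i$, $t=1$, $u=x_{i+1}$, $v=z=x^*$ and $\mu=0$ gives

$$\begin{aligned}
2\lambda_i(F_{i+1}-F^*)&\leqslant2(x_i-x_{i+1})^\top(x_{i+1}-x^*)+L\lambda_i\|x_{i+1}-x_i\|^2\\
&=\|x_i-x^*\|^2-\|x_{i+1}-x^*\|^2+(L\lambda_i-1)\|x_{i+1}-x_i\|^2.
\end{aligned}$$

For $0\leqslant i\leqslant k$, the left-hand side is at least $2\lambda_{\min}(F_{k+1}-F^*)$ by Theorem 2. Sum over these $i$. $\square$

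For the main result, we apply (3.1) to the step from $x_k$ and to the step from $x^*$. The points $u,v$ are chosen so that $x^*,u,x_k,v$ form a parallelogram.

**Theorem 4.** *Under the hypotheses of Theorem 2, let $f$ be $\mu$-strongly convex with $\mu>0$, and put*

$$q=\max\{1-\mu\lambda_{\min},\;L\lambda_{\max}-1\}.$$

*Then $\rho=q^2\in(0,1)$, and for all $k\geqslant0$:*

$$\|x_{k+1}-x^*\|^2\leqslant\rho\,\|x_k-x^*\|^2\leqslant\rho^{k+1}\|x_0-x^*\|^2.$$

*Proof.* Both entries of the maximum are less than $1$, and their sum $L\lambda_{\max}-\mu\lambda_{\min}$ is positive, so $0<q<1$. Translate the origin so that $x^*=0$, and define $u,v$ by

$$x_k=u+v,\qquad x_{k+1}=q(u-v).$$

Apply (3.1) twice with $t=q$ and $\lambda=\lambda_k$. First take $x=x_k$ and $z=0$. Then take $x=x^+=0$ and $z=x_{k+1}$, with $u$ and $v$ interchanged:

$$\begin{aligned}
g(x_{k+1})-g(0)+q\big(f(u)-f(v)\big)&\leqslant\tfrac q2\big(L\|v\|^2-\mu\|u\|^2\big)+\tfrac1{\lambda_k}(x_k-x_{k+1})^\top x_{k+1},\\
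g(0)-g(x_{k+1})+q\big(f(v)-f(u)\big)&\leqslant\tfrac q2\big(L\|v\|^2-\mu\|u\|^2\big).
\end{aligned}$$

The left-hand sides add up to zero. Since $x_k^\top x_{k+1}=q(\|u\|^2-\|v\|^2)$, the sum multiplied by $\lambda_k$ is

$$\|x_{k+1}\|^2\leqslant q\big((1-\mu\lambda_k)\|u\|^2+(L\lambda_k-1)\|v\|^2\big). \tag{3.3}$$

Both $1-\mu\lambda_k$ and $L\lambda_k-1$ are at most $q$, so by the parallelogram law

$$\|x_{k+1}\|^2\leqslant q^2\big(\|u\|^2+\|v\|^2\big)=\tfrac12\big(q^2\|x_k\|^2+\|x_{k+1}\|^2\big).$$

Hence $\|x_{k+1}\|^2\leqslant q^2\|x_k\|^2$, and induction finishes the proof. $\square$

Theorems 2, 3 and 4 contain Theorems 4, 5 and 6 of [10], respectively. Their proofs used only (2.1), (2.2) and Proposition 2.1. The remarks below are not needed for those proofs.

**Remark 1 (the factor is optimal).** Let $g=0$. Equality holds in Theorem 4 for $f=\frac\mu2\|\cdot\|^2$ with $\lambda_k\equiv\lambda_{\min}$, or for $f=\frac L2\|\cdot\|^2$ with $\lambda_k\equiv\lambda_{\max}$, according to which entry attains the maximum $q$. These are the standard examples; see [14]. In particular, $\rho$ is no larger than the factor constructed in [10].

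**Remark 2 (what citing cocoercivity assumes).** The linear rate, even with an unspecified $\rho<1$, implies the Baillon–Haddad inequality. Let $f$ be convex and satisfy Assumption 2.1, and fix $x,y\in\mathbb{R}^d$. For $\varepsilon>0$, take the components $f_\varepsilon=f+\frac\varepsilon2\|\cdot\|^2$ and $g(w)=-\nabla f_\varepsilon(y)^\top w$, so that $x^*=y$. One step from $x_0=x$ gives

$$\|x-y-\lambda(\nabla f_\varepsilon(x)-\nabla f_\varepsilon(y))\|\leqslant\|x-y\|\qquad\text{for }0<\lambda<\tfrac2{L+\varepsilon}.$$

Let $\varepsilon\to0$ and then $\lambda\to2/L$. Squaring and expanding yields

$$\|\nabla f(x)-\nabla f(y)\|^2\leqslant L\,(\nabla f(x)-\nabla f(y))^\top(x-y).$$

A proof that cites cocoercivity therefore assumes a limiting case of the theorem, whose proof should be counted when lengths are compared.

**Remark 3 (the convex case).** The derivation of (3.3) is valid for every $q>0$, every $\mu\geqslant0$ satisfying (2.2), and every minimizer $x^*$. With $q=1$ and $\mu=0$ it gives

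$$\|x_{k+1}-x^*\|^2\leqslant\|x_k-x^*\|^2-\Big(1-\frac{L\lambda_k}2\Big)\|x_{k+1}-x_k\|^2. \tag{3.4}$$

Thus $\overline S\leqslant2\|x_0-x^*\|^2/(2-L\lambda_{\max})$, which turns Theorem 3 into a bound in terms of the initial distance; compare [7] for constant steps. We also recover the known convergence of the iterates [6]. By (3.4) they have a cluster point, which is a minimizer by Theorem 3 and lower semicontinuity. Applying (3.4) to that minimizer shows that the whole sequence converges to it.

## 4. STEP SIZE SELECTION

The analysis in [10] is applied to the following rule from [11]. Fix $\lambda_0>0$, constants $0<\mu_1<\mu_0<1$, and numbers $\eta_k>0$ with $\eta^*=\sum_{k\geqslant0}\eta_k<\infty$. After computing $x_{k+1}$, put $s_k=\|x_{k+1}-x_k\|$ and $r_k=\|\nabla f(x_{k+1})-\nabla f(x_k)\|$, and set

$$\lambda_{k+1}=\begin{cases}\mu_1s_k/r_k&\text{if }\lambda_kr_k>\mu_0s_k,\\ \lambda_k+\min\{\lambda_k,1\}\,\eta_k&\text{otherwise.}\end{cases} \tag{4.1}$$

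For completeness we prove the step size bounds of [10, Lemma 2], by the same induction.

**Lemma 1.** *Under Assumption 2.1, the step sizes (4.1) satisfy, for all $k\geqslant0$:*

$$\lambda_{\min}:=\min\{\lambda_0,\mu_1/L\}\leqslant\lambda_k\leqslant\lambda_0+\eta^*=:\lambda_{\max}.$$

*Proof.* In the first branch $0<r_k\leqslant Ls_k$, so $\mu_1/L\leqslant\lambda_{k+1}<\mu_1\lambda_k/\mu_0<\lambda_k$. In the second, $\lambda_k\leqslant\lambda_{k+1}\leqslant\lambda_k+\eta_k$. In both, $\min\{\lambda_k,\mu_1/L\}\leqslant\lambda_{k+1}\leqslant\lambda_k+\eta_k$, and the claim follows by induction. $\square$

This gives [10, Theorem 7], with an explicit linear factor.

**Theorem 5.** *Let Assumption 2.1 hold and let the step sizes follow (4.1) with $\lambda_0+\eta^*<2/L$. With $\lambda_{\min}$ and $\lambda_{\max}$ as in Lemma 1, the conclusion of Theorem 2 holds. So does that of Theorem 3 if $f$ is convex, and that of Theorem 4 if $f$ is $\mu$-strongly convex.*

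*Proof.* By Lemma 1, the method is an instance of Algorithm 1 with $\lambda_{\max}<2/L$. $\square$

## 5. CONCLUSIONS

The gradient cancels in the classical one-step inequality because $f$ and $g$ are compared along the same direction. They need not be compared at the same points. With this freedom, one inequality gives descent, the sublinear rate and the optimal linear rate for all step size sequences in a compact subinterval of $(0,2/L)$. The argument requires no cocoercivity, nonexpansivity, subdifferential calculus or second derivatives, and it treats short and long steps together.
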